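\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}

\title{\textsc{A Short Proof that Privacy Can Backfire in Equilibrium}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cummings, Ligett, Pai and Roth analyzed a market in which an advertiser
sees a differentially private report of a consumer's purchase. They
characterized its equilibria and found that stronger privacy can make the
report more informative about the consumer, help the advertiser and hurt
the consumer, with outcomes that are non-monotone and discontinuous in the
privacy level.

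We give a short proof of this result. The characterization comes down to
comparing two numbers. All of the reversals then occur together in one
game, where they follow from the signs of derivatives at the two ends of an
interval, and a small perturbation of that game gives the multiple
equilibria and the jumps. No plots or numerical evaluations are used.
\end{abstract}

\section{Introduction}

Adding noise to a record of someone's behavior makes the record less
revealing, as long as the behavior stays the same. But a person who knows
she is being watched may buy things in order to look good, and noise weakens
her reason to do so. A noisy record of candid behavior can say more than an
accurate record of a performance.

\citet{CLPR}, henceforth CLPR, made this point in a game with a seller, a
consumer and an advertiser. The consumer decides whether to buy a good, and
the advertiser uses a differentially private report of her decision to
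choose between an ad she likes and one she does not. Their main result,
which they state in their introduction and do not number, is a
characterization of the equilibria together with three findings about what
stronger privacy can do:
\begin{enumerate}
\item It can raise the mutual information between the report and the
consumer's type, and widen the gap between the advertiser's two posteriors.
These two measures can peak at different privacy levels.
\item It can leave the consumer worse off and the advertiser better off.
\item It can move these quantities non-monotonically and discontinuously,
and it can change the number of equilibria.
\end{enumerate}

We state all of this as Theorem~\ref{thm} and prove it from scratch. The
original argument differentiates posterior formulas, applies the implicit
function theorem to the price, reads most of the findings from plots, and
establishes multiplicity by two separate computations, one of them finished
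numerically. Three steps replace that work.

First, we compare the advertiser's rules before he sees the report. Ignoring
it is worth $|m|$ and following it is worth $xK$, where $m$ measures his
prior leaning, $x$ the accuracy of the report and $K$ the value of following
the purchase itself. Second, we choose a game in which everyone buys once
$x=\frac12$. The report is useless at both $x=0$ and $x=\frac12$, so the
relevant formulas contain the factor $x(1-2x)$ and must rise and fall.
Third, the comparison with $|m|$ treats the two ads alike, so one
perturbation of $m$ away from zero proves both coexistence results and all
of the discontinuities.

\subsection{Related Literature}

The closest work is CLPR, and we know of no other proof of their result.
The model and the statement are theirs. So are two ideas behind our example:
that information disappears when all consumers buy, and that accuracy helps
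the consumer when most consumers buy and the price responds little (the
proof of their Proposition~6, which uses unbounded values). We arrange for
both to happen in one game with values in $[0,1]$. A new example is also
needed for correctness, since in their running example the posterior gap and
the consumer's utility turn out to be monotone (Section~\ref{s.example}).
All references to CLPR are to the arXiv version of August 2015.

Differential privacy is due to \citet{DMNS}, and the noise used here is the
randomized response of \citet{Warner}. \citet{Taylor}, \citet{CP} and
\citet{CTW} studied the equilibrium effects of revealing or hiding purchase
histories. For related effects of incentives and noise on the
informativeness of signals, see \citet{FK} and \citet{SZ}.

Our tools are standard. Lemma~\ref{lem.price} is the familiar fact that a
monopolist facing log-concave demand passes on a fraction between zero and
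one of a tax or subsidy \citep{BP,WF}. That spreading out posteriors
increases information is an elementary case of the comparison of
experiments of \citet{Blackwell}. We prove both facts in the form we need.

\section{Model and Preliminaries}

The game has two periods.
\begin{enumerate}
\item A profit-maximizing seller with zero cost posts a price $p$, which the
advertiser does not see. The consumer has a private value $v\in[0,1]$, with
distribution $F$ and density $f$. She either buys ($\beta=1$) and gets
$v-p$, or declines ($\beta=-1$).
\item The advertiser sees a signal $\sigma$, obtained by flipping the sign of
$\beta$ independently with probability $1-q\le\frac12$. He shows ad $A$
($\alpha=1$) or ad $B$ ($\alpha=-1$), and ad $A$ gives the consumer an extra
$\delta$. The consumer has type $t_1$ ($T=1$) with probability $g(v)$, and
type $t_2$ ($T=0$) otherwise. Showing ad $J$ to type $t_i$ pays the
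advertiser $s_{iJ}$.
\end{enumerate}

\begin{assumption}\label{ass}
The hazard rate $h=f/(1-F)$ and the function $g$ are non-decreasing,
$\delta>0$, $s_{1A}>s_{1B}$ and $s_{2B}>s_{2A}$.
\end{assumption}

The signal is $\epsilon$-differentially private for $e^\epsilon=q/(1-q)$. We
work with its \emph{accuracy} $x=2q-1=\tanh(\epsilon/2)\in[0,1]$, so more
privacy means smaller $x$. For every bounded function $Y$ of $(v,T)$,
\begin{equation}\label{eq.noise}
\E[Y\sigma]=x\,\E[Y\beta].
\end{equation}

Put $\lambda=s_{1A}-s_{1B}+s_{2B}-s_{2A}>0$ and
$\eta=(s_{2B}-s_{2A})/\lambda$, which can be any number in $(0,1)$. Showing
$A$ in place of $B$ gains the advertiser $\lambda(T-\eta)$. Up to a fixed
increasing affine map, his expected utility is therefore
\[
V=\E[(T-\eta)\alpha].
\]
We write $W$ for the consumer's expected utility, $\Pi$ for the seller's
profit, and $I$ for the mutual information between $T$ and $\sigma$. The
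posteriors are $r_\pm=\Pr(T=1\mid\sigma=\pm1)$, and their gap is
$\Delta=r_+-r_-$.

As in CLPR, equilibria are in pure strategies and the consumer acts
optimally at every price. We do not restrict the ad shown after a signal of
probability zero, which can occur only at $x=1$. An equilibrium is
\emph{discriminatory} if $\alpha=\sigma$, and \emph{uniform} ($A$ or $B$) if
$\alpha$ is constant.

\begin{theorem}[Cummings, Ligett, Pai and Roth]\label{thm}
Under Assumption~\ref{ass}, the equilibria at each privacy level are those
listed in Proposition~\ref{prop.char}. Each of the following occurs in some
game satisfying the assumption.
\begin{enumerate}
\item[(a)] On an interval of privacy levels, more privacy strictly raises
$I$, $\Delta$ and $V$ and strictly lowers $W$. None of the four is monotone
in the privacy level.
\item[(b)] No privacy level maximizes both $I$ and $\Delta$.
\item[(c)] The number of equilibria varies with the privacy level. A
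discriminatory equilibrium coexists on an interval with a uniform one, which
can be of either kind. Where the uniform equilibrium disappears, $I$,
$\Delta$, $V$, $W$ and $\Pi$ all jump on passing to the remaining one.
\end{enumerate}
\end{theorem}

Parts (a), (b) and (c) are Proposition~\ref{prop.rev},
Observation~\ref{obs.peak} and Proposition~\ref{prop.mult}.

\section{Equilibrium Analysis}

Given the advertiser's rule, buying changes the consumer's expected utility
from ads by an amount $s$ that depends on neither $v$ nor $p$. So she buys
exactly when $v$ exceeds the cutoff $c=p-s$, up to a tie of probability
zero. A uniform rule has $s=0$, and the discriminatory rule has
$s=\delta x$.

\subsection{Period 2}

For a consumer who uses cutoff $c$, define
\[
m=\E[T]-\eta,\qquad
K(c)=\E[(T-\eta)\beta]=m-2\int_0^c(g(v)-\eta)f(v)\,dv .
\]

\begin{lemma}\label{lem.ad}
The discriminatory rule is a best response to $c$ if and only if
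$xK(c)\ge|m|$. A uniform rule is a best response if and only if
$xK(c)\le|m|$ and $\alpha m\ge0$.
\end{lemma}
\begin{proof}
By \eqref{eq.noise}, the four rules $\alpha=1,\,-1,\,\sigma,\,-\sigma$ earn
$m,\,-m,\,xK(c),\,-xK(c)$. Since $g$ is non-decreasing, $K$ weakly rises and
then weakly falls on its way from $K(0)=m$ to $K(1)=-m$. Hence $K\ge-|m|$,
the fourth rule earns at most $|m|$, and the best payoff is
$\max\{|m|,xK(c)\}$.
\end{proof}

The rule $\alpha=-\sigma$ thus never beats ignoring the signal. Like CLPR,
we leave it out when it ties.\footnote{This convention has no effect on our
examples for $0<x<1$. There the rule gives $s=-x>-1$, so the seller's
optimal cutoff lies in $(0,1)$. As $g$ is strictly increasing, $K>-|m|$ at
that cutoff, and the rule is strictly suboptimal.}

\subsection{Period 1}

To the seller, $s$ is a subsidy on each sale: he maximizes $p(1-F(p-s))$.
Set $h=0$ on the negative reals.

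\begin{lemma}\label{lem.price}
For each $s\ge0$ there is a unique optimal price. It is characterized by
\begin{equation}\label{eq.foc}
h(c-)\le 1/p\le h(c+),\qquad c=p-s .
\end{equation}
As $s$ grows, $p$ weakly rises and $c$ weakly falls, both continuously.
\end{lemma}
\begin{proof}
Profit is continuous, and it is positive on a nonempty bounded interval of
prices. There its logarithm is strictly concave, with one-sided derivatives
$1/p-h(c\pm)$. This gives existence, uniqueness and \eqref{eq.foc}. Two
solutions of \eqref{eq.foc} cannot have both $p<p'$ and $c<c'$, since then
$1/p\le h(c+)\le h(c'-)\le1/p'$. So $p$ and $-c$ never move in opposite
directions. Their sum is $s$, so each is non-decreasing and $1$-Lipschitz
in $s$.
\end{proof}

Where $c>0$ and $h$ is continuous and strictly increasing, \eqref{eq.foc}
reads $p\,h(c)=1$, and both movements are strict. Let $c(x)$ be the optimal
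cutoff for $s=\delta x$, and let $p_M=c(0)$ be the ordinary monopoly price.
The two lemmas together give the characterization.

\begin{proposition}\label{prop.char}
At accuracy $x$ the equilibria are as follows.
\begin{enumerate}
\item A uniform equilibrium exists if and only if $xK(p_M)\le|m|$, which
holds on a closed interval starting at $x=0$. Its price and cutoff are
$p_M$. Its ad is $A$ if $m>0$, $B$ if $m<0$, and either if $m=0$.
\item A discriminatory equilibrium exists if and only if $xK(c(x))\ge|m|$.
Its cutoff $c(x)\le p_M$ is non-increasing in $x$, its price
$c(x)+\delta x\ge p_M$ is non-decreasing in $x$, and both are continuous.
\end{enumerate}
\end{proposition}

Since $m\pm xK=2\Pr(\sigma=\pm1)(r_\pm-\eta)$, the second condition is
CLPR's $r_-\le\eta\le r_+$. In a discriminatory equilibrium a consumer who
declines sees $A$ with probability $(1-x)/2$, and buying adds $v-c(x)$ to
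her utility. She therefore gets
\begin{equation}\label{eq.util}
\tfrac12\delta(1-x)+(v-c(x))^+,\qquad\text{so}\qquad
W=\tfrac12\delta(1-x)+\int_{c(x)}^1(1-F(v))\,dv .
\end{equation}

\section{The Reversals in One Example}\label{s.example}

Take $g=F$. Then $g(v)$ is uniform on $[0,1]$ and $m=\frac12-\eta$. If
$u=F(c)$ is the probability of declining, then $\E[\beta]=1-2u$ and
$\E[(T-\frac12)\beta]=-2\int_0^u(t-\frac12)\,dt=u(1-u)$. With
\eqref{eq.noise}, this gives
\begin{equation}\label{eq.d}
K=u(1-u)+m(1-2u),\qquad r_\pm=\tfrac12\pm d_\pm,\qquad
d_\pm=\frac{x\,u(1-u)}{1\pm x(1-2u)} .
\end{equation}

\begin{observation}\label{obs.chord}
$\Delta$ and $I$ are continuous functions of $(d_+,d_-)$, strictly
increasing in each argument when both are positive.
\end{observation}

Indeed, $\Delta=d_++d_-$. Let $H$ be the binary entropy function. Since the
posteriors average to $\frac12$, $I$ is the height of $H(\frac12)$ above the
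chord of $H$ over $[r_-,r_+]$. As $H$ is strictly concave, moving either
endpoint outward lowers the chord at $\frac12$.

Let $G_m$ be the game with
\[
F(v)=g(v)=1-(1-v)^2,\qquad \delta=1,\qquad \eta=\tfrac12-m .
\]
Here $h(v)=2/(1-v)$, so Assumption~\ref{ass} holds, and \eqref{eq.foc} gives
\[
c(x)=\max\Big\{\frac{1-2x}{3},\,0\Big\},\qquad u=c(2-c).
\]
Thus $u$ falls from $\frac59$ to $0$ as $x$ goes from $0$ to $\frac12$.

\begin{proposition}\label{prop.rev}
For $0<x<1$ the game $G_0$ has a unique equilibrium, and it is
discriminatory. Just above $x=0$, the quantities $I$, $\Delta$ and $V$ are
strictly increasing in $x$ and $W$ is strictly decreasing. Just below
$x=\frac12$, all four directions are reversed.
\end{proposition}
\begin{proof}
We have $m=0$, $K\ge0$ and $K(p_M)>0$, so Proposition~\ref{prop.char} gives
the first claim. By \eqref{eq.d}, each of $V=xK$, $d_+$ and $d_-$ is
$x(1-2x)$ times a smooth positive function on $[0,\frac12]$. Each therefore
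has positive derivative at $0$ and negative left derivative at $\frac12$.
Observation~\ref{obs.chord} carries the resulting monotonicity over to $I$
and $\Delta$. Finally, \eqref{eq.util} gives $W'=-\frac12+\frac23(1-u)$ on
this interval, which is negative at $u=\frac59$ and positive at $u=0$.
\end{proof}

For part (b) we use the running example of CLPR.

\begin{observation}\label{obs.peak}
If $F(v)=g(v)=v$, $\delta=1$ and $\eta=\frac12$, then no $x$ maximizes both
$I$ and $\Delta$.
\end{observation}

Again the discriminatory equilibrium exists throughout. Now
$u=c(x)=(1-x)/2$, so \eqref{eq.d} gives $\Delta=x/(2+2x^2)$, which is
strictly increasing on $[0,1)$. But $I$ is continuous on $[0,1]$, zero at
both ends and positive between them, so it peaks only in the interior.
(The peaks also differ in $G_0$, where both are interior. See
Appendix~\ref{app.peak}.)

This calculation shows that the example of CLPR cannot supply the reversal
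of $\Delta$. Nor can it supply that of $W$: formula \eqref{eq.util} gives
$W=\frac12+\frac18(1-x)^2$, which decreases throughout, whereas CLPR report
an increase for $q$ above roughly $0.67$. Proposition~\ref{prop.rev} shows
that both reversals are nonetheless real.

\section{Multiple Equilibria and Welfare}

We now give the advertiser a slight prior preference for one ad. The proofs
for this section are in Appendix~\ref{app.proofs}.

\subsection{Multiplicity}

\begin{proposition}\label{prop.mult}
In $G_m$ with $m\ne0$ sufficiently small, let $x_0=|m|/K(p_M)$.
\begin{enumerate}
\item There is one equilibrium near $x=0$, two just below and at $x_0$, one
just above $x_0$, and none for $\frac12\le x<1$. Where there are two, one is
discriminatory and the other is uniform $A$ (if $m>0$) or uniform $B$ (if
$m<0$).
\item The uniform equilibrium exists exactly for $x\le x_0$. Each of $I$,
$\Delta$, $V$, $W$ and $\Pi$ jumps on passing from it to the discriminatory
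equilibrium at $x_0$.
\item However an equilibrium is selected at each $x$ from $0$ to just above
$x_0$, each of $I$, $\Delta$, $W$ and $\Pi$ is discontinuous.
\end{enumerate}
\end{proposition}

\paragraph{Takeaway} An arbitrarily small change in privacy can cause a
discrete change in information and in every player's payoff. The
advertiser's jump necessarily depends on the selection: in any game,
choosing the discriminatory equilibrium whenever possible gives him
$\max\{|m|,xK(c(x))\}$, which is continuous in $x$.

\subsection{Welfare Comparisons}

\begin{proposition}\label{prop.welfare}
In any game satisfying Assumption~\ref{ass}, compare the three outcomes of
Proposition~\ref{prop.char} at some $x>0$.
\begin{enumerate}
\item Every consumer prefers uniform $A$ to the discriminatory outcome, and
the latter to uniform $B$. Both preferences are strict if $x<1$.
\item The seller's discriminatory profit is strictly increasing in $x$ and
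exceeds his uniform profit.
\item The advertiser weakly prefers the discriminatory outcome whenever it
is an equilibrium.
\end{enumerate}
\end{proposition}

\paragraph{Takeaway} Whether the consumer gains from targeting depends only
on the ad she would otherwise see. This strengthens the comparison of
average welfare in Proposition~5 of CLPR, and corrects their further claim
that some consumers may prefer uniform $B$.

\section{Concluding Remarks}

Accuracy enters this model twice. It multiplies the advertiser's gain from
following a purchase, and it subsidizes the purchase. Once the subsidy has
drawn in nearly everyone, further accuracy destroys what little information
remains. It also delivers the preferred ad more reliably to the many who
buy, which helps the average consumer if the price rises slowly enough. In
$G_0$ these effects meet just below $x=\frac12$, and stronger privacy there
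informs the advertiser, benefits him and harms the consumer all at once.

\appendix
\section{Appendix}

\subsection{Deferred Proofs}\label{app.proofs}

\begin{proof}[Proof of Proposition~\ref{prop.welfare}]
A consumer gets $(v-p_M)^+$ under uniform $B$, and $\delta$ more under
uniform $A$. Since $p_M-\delta x\le c(x)\le p_M$, her utility
\eqref{eq.util} exceeds $(v-p_M)^+$ by an amount between
$\frac12\delta(1-x)$ and $\frac12\delta(1+x)$. This proves part 1. If $x$
rises to $x'$, the seller can add $\delta(x'-x)$ to his price without losing
a sale, and at $x=0$ he earns the uniform profit. This proves part 2. Part 3
is the inequality $xK(c(x))\ge|m|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.mult}]
View $K$, $d_+/x$ and $d_-/x$ in \eqref{eq.d} as smooth functions of
$(u,x,m)$. At $x=m=0$ all three equal $u(1-u)$, whose slope at $u=\frac59$
is negative. So all three are strictly decreasing in $u$ on a box around
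$(\frac59,0,0)$.

The uniform outcome has $u=\frac59$. Hence $K(p_M)=\frac{20}{81}-\frac m9$,
and $x_0$ is positive and tends to $0$ with $m$. For small $m$ and
$0<x\le x_0$, the discriminatory outcome has a slightly smaller $u$, and
both outcomes lie in the box. The discriminatory outcome therefore has
strictly larger $K$ and $d_\pm$, and so strictly larger $I$ and $\Delta$ by
Observation~\ref{obs.chord}. The two outcomes also differ in $W$ and $\Pi$,
by Proposition~\ref{prop.welfare}. At $x_0$ they differ in $V$ as well:
\[
x_0K(c(x_0))>x_0K(p_M)=|m| .
\]

Now apply Proposition~\ref{prop.char}. The uniform equilibrium exists
exactly for $x\le x_0$, and $x_0<\frac12$. The discriminatory equilibrium
exists near $x_0$, by the display and continuity. It does not exist near
$0$, because $m\ne0$, or for $\frac12\le x<1$, where $xK=xm<|m|$. This
proves parts 1 and 2.

For part 3, take the infimum of the points at which the selection is
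discriminatory. It lies in $(0,x_0]$, and it is in the closure of the points
of each kind. The two outcomes vary continuously with $x$ and differ there
in $I$, $\Delta$, $W$ and $\Pi$, so each of these is discontinuous there.
\end{proof}

This completes the proof of Theorem~\ref{thm}.

\subsection{Interior Peaks}\label{app.peak}

The following supplement is not needed for Theorem~\ref{thm}. It also
confirms the remark of CLPR that the advertiser's favorite privacy level
need not be the most informative one.

\begin{proposition}
In $G_0$, we have $I'>0$ at every maximizer of $V$, and $I'<0$ at every
maximizer of $\Delta$.
\end{proposition}
\begin{proof}
Put $z=1-2u$, $w=xz$ and $y=2V=x(1-z^2)/2$. Let $a=2d_+=y/(1+w)$ and
$b=2d_-=y/(1-w)$, so that $\Delta=y/(1-w^2)$. Both $y$ and $\Delta$ are at
most $x/2$, touch that line where $z=0$, and vanish on $[\frac12,1)$. Since
$z$ increases with $x$, their maximizers have $z>0$ and $x<\frac12$. At such
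points $w'>0$ and $0<a<b\le x<\frac12$.

With $\tau=2T-1$, the joint law of $(\tau,\sigma)$ is
$(1+\sigma w+\tau\sigma y)/4$. Differentiating its mutual information, in
nats, gives
\[
2I'=y'(\artanh a+\artanh b)+w'\int_a^b\frac{t\,dt}{1-t^2}.
\]
This is positive when $y'=0$. When $\Delta'=0$ we have $y'=-(b-a)w'$. The
bounds $\artanh t\ge t$ and $1/(1-t^2)\le\frac43$ then give
$2I'\le-\frac13w'(b^2-a^2)<0$.
\end{proof}

\end{document}
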